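# Joint maximum likelihood improves the marginal distribution functions with multivariate current status data

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bivariate current status data, a marginal cumulative distribution function (CDF) can be estimated from its own component of the data, or as a margin of the joint nonparametric maximum likelihood estimator (NPMLE). Joint estimation has been conjectured to be more efficient, but even its pointwise rate has been unknown. This paper makes the comparison for any number of event times. The margins of the joint NPMLE converge at rate $n^{1/3}$ at every interior point, with no logarithmic factor. Their moderate deviation rate and the exact constant of their uniform error are determined by a shape-constrained information. This information is never smaller than the univariate information, is strictly larger under dependence, and cannot be exceeded by any locally consistent estimator. The proof rests on a deterministic multiscale inequality for the likelihood equations.

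## 1. Introduction

An event time is subject to current status censoring when all that is recorded is whether the event has occurred by a random monitoring time. Such data are common in tumorigenicity experiments, demographic surveys and cross-sectional studies of infection.

For a single event time the NPMLE is well understood. It converges at rate $n^{1/3}$ to a Chernoff limit [Groeneboom and Wellner (1992)], and its moderate deviations were studied by Gao, Xiong and Zhao (2018). Durot, Kulikov and Lopuhaä (2012) obtained the exact behavior of the uniform error of Grenander-type estimators, which has order $(\log n/n)^{1/3}$.

Much less is known for several event times. Betensky and Finkelstein (1999) and Maathuis (2005) studied the computation of the bivariate NPMLE, and Song (2001) gave a local minimax lower bound of order $n^{-1/3}$. Gao and Wellner (2013) proved the global rate $n^{-1/3}(\log n)^{(5d-4)/6}$ in dimension $d$. Groeneboom (2013) left the local rate open. Local theory does exist in two related models with finitely many monotone components. For competing risks, Groeneboom, Maathuis and Wellner (2008a, b) found the rate and limit of the NPMLE, and their simulations favor it over separate estimation. For additive isotonic regression, Mammen and Yu (2007) showed that each component is estimated as if the others were known.

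Wu and Zhang (2012) proposed a tensor spline sieve estimator of the joint CDF. In their final remarks they suggested that joint estimation under the constraints of a bivariate CDF should give more efficient margins than methods that use only univariate data. The unsmoothed NPMLE is the severest test of this idea. It is not unique, it fits noise on rectangles of every aspect ratio, and the resulting errors might well contaminate its margins.

This paper studies that question. For event times $T=(T_1,\dots,T_d)$ and monitoring times $C=(C_1,\dots,C_d)$, an observation is
$$
(C,\Delta),\qquad \Delta_j=1(T_j\le C_j),\quad j=1,\dots,d .
$$
We show that the margins of the joint NPMLE have the tail exponent and the uniform error of a univariate NPMLE whose Fisher information has been raised to a quantity $I_*$. The increase is strict under dependence, it can be arbitrarily large, and it is the best possible.

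Section 2 describes the estimator, and Section 3 states its asymptotic properties. Section 4 evaluates $I_*$ and makes the comparison with the univariate NPMLE. Section 5 contains final remarks. Section 6 proves the theorems, and the Appendix contains the technical lemmas.

## 2. Nonparametric maximum likelihood estimation method

### 2.1. Maximum likelihood estimation

Let $C$ take values in $(0,1)^d$. Replacing each $T_j$ by the nearest point of $[0,1]$ does not change $\Delta$, and we do so throughout. Thus $T$ has a law $\mu_0$ on $[0,1]^d$, and the values $0$ and $1$ stand for events before and after the monitoring period. For $x\in[0,1]^d$ and a signed measure $\mu$, put
$$
q_x(c,\delta)=\prod_{j=1}^d 1\{1(x_j\le c_j)=\delta_j\},\qquad q_\mu=\int q_x\,\mu(dx).
$$
Then $p=q_{\mu_0}$ is the conditional probability function of $\Delta$ given $C$. Let $P$ be the law of $(C,\Delta)$, and $\mathbb P_n$ the empirical measure of $n$ independent observations.

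An NPMLE $\hat\mu_n$ is any probability measure that maximizes $\mathbb P_n\log q_\mu$. All results below hold for every choice of maximizer. Write $\hat p=q_{\hat\mu_n}$. Let $F_1$ and $\hat F_{n,1}$ be the first marginal CDFs of $\mu_0$ and $\hat\mu_n$, and let $f_1=F_1'$.

### 2.2. Characterization of the estimator

Differentiating the likelihood toward a point mass gives the usual Fenchel conditions
$$
D(x):=1-\mathbb P_n(q_x/\hat p)\ge0\quad\text{for all }x,\qquad D=0\quad\hat\mu_n\text{-a.e.}\tag{2.1}
$$
Let $Y=[0,1]^{d-1}$, and write $x=(s,y)$ and $c=(s,t)$ with $y,t\in Y$. The function $k_y=q_{(0,y)}-q_{(1,y)}$ depends only on $(t,\delta)$. For $0<s<s'<1$,
$$
\begin{aligned}
q_\mu(s',\cdot)-q_\mu(s,\cdot)&=\int_{(s,s']\times Y}k_y\,d\mu,\\
D(s',y)-D(s,y)&=\mathbb P_n\{1(s\le C_1<s')\,k_y/\hat p\}.
\end{aligned}\tag{2.2}
$$

## 3. Asymptotic properties

Let $\lambda$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$.

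*Regularity conditions:*

(C1) $C$ is independent of $T$ and has a density $g$ that is positive and $C^\infty$ on $[0,1]^d$.

(C2) $\mu_0$ has a density $f$ with respect to $\lambda^d$. On each of the $3^d$ open faces of the cube, including its interior, $f$ extends to a positive $C^\infty$ function on the closure of the face.

**Remark 3.1.** As in Wu and Zhang (2012), the monitoring region lies strictly inside the support of the event times. The Clayton model of their simulations satisfies both conditions. Condition (C2) implies that $p$ is smooth and has a positive lower bound $p_*$.

Fix $s\in(0,1)$. Give $\mathbb H=L_2(Y\times\{0,1\}^d)$ the Fisher inner product
$$
\langle z,z'\rangle=\int_Y\sum_\delta z(t,\delta)z'(t,\delta)\frac{g(s,t)}{p(s,t,\delta)}\,dt,\qquad |z|^2=\langle z,z\rangle .
$$
Let $V$ be the closed span of the $k_y$. We identify a signed measure $\nu$ on $Y$ with $\int k_y\,d\nu\in V$. Its total mass is then $M(\nu)$, where
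$$
M(z)=\int_Y\sum_\delta\delta_1z(t,\delta)\,dt .
$$
The measure $v=v_s=f(s,y)\lambda^{d-1}(dy)$ corresponds to $\partial_sp(s,\cdot)$ and has mass $f_1(s)$.

For $e:\mathbb R\to V$ put $\|e\|^2=\int|e(u)|^2du$, with inner product $(\cdot,\cdot)$. Let $\mathcal C_s$ be the set of $e$ such that $\|e\|<\infty$ and
$$
e(u')-e(u)+(u'-u)v\ \text{ is a nonnegative measure whenever }u<u'.
$$
These are the local perturbations allowed by the constraints of a joint CDF. The *shape-constrained information* is
$$
I_*(s)=3f_1(s)\inf\{\|e\|^2:\ e\in\mathcal C_s,\ M(e(0))=1\}.
$$
The maps $e\mapsto xe(\cdot/x)$, $x>0$, and $e\mapsto-e(-\cdot)$ preserve $\mathcal C_s$. Hence, for every real $x$,
$$
\inf\{\|e\|^2:\ e\in\mathcal C_s,\ M(e(0))=x\}=\frac{|x|^3I_*(s)}{3f_1(s)}.\tag{3.1}
$$

Call $r_n$ a *moderate scale* if $nr_n^3\to\infty$ and $nr_n^3=O(\log n)$.

**Theorem 3.1.** *Suppose (C1) and (C2) hold, $s_n\to s\in(0,1)$, and $r_n$ is a moderate scale. Then*
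$$
\frac1{nr_n^3}\log P\big(|\hat F_{n,1}(s_n)-F_1(s_n)|>r_n\big)\longrightarrow-\frac{I_*(s)}{6f_1(s)} .
$$
*In particular, $n^{1/3}\{\hat F_{n,1}(s)-F_1(s)\}$ is tight. Each of its subsequential limits $\zeta$ satisfies $\log P(|\zeta|>x)\sim-x^3I_*(s)/\{6f_1(s)\}$ as $x\to\infty$, and so is neither degenerate nor Gaussian.*

**Theorem 3.2.** *Suppose (C1) and (C2) hold, and let $J\subset(0,1)$ be a compact interval of positive length. Then*
$$
\Big(\frac n{\log n}\Big)^{1/3}\sup_{s\in J}\frac{|\hat F_{n,1}(s)-F_1(s)|}{\{2f_1(s)/I_*(s)\}^{1/3}}\longrightarrow_p1 .
$$

We next describe the sense in which these constants are optimal. Let $\mathcal C_s^0\subset\mathcal C_s$ consist of the functions $\Psi(u)=\psi(u,y)v(dy)$ for which $\psi$ has compact support, $\psi$ and $\partial_u\psi$ are continuous on $\mathbb R\times Y$, and $\partial_u\psi>-1$. Given such a $\Psi$ and $s_n\to s$, the function
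$$
f(x_1,y)+\partial_u\psi\big((x_1-s_n)/r_n,y\big)f(s,y)\tag{3.2}
$$
is, for large $n$, the $\lambda^d$-density of a probability measure $\mu_n$.

Call an estimator $\tilde F_n$ of the first margin *locally consistent at scale $r_n$* if, under every such sequence $\mu_n$,
$$
\tilde F_n(s_n)-\mu_n([0,s_n]\times Y)=o_p(r_n).
$$

**Theorem 3.3.** *Suppose (C1) and (C2) hold, and let $r_n$ be a moderate scale.*

(a) *$\hat F_{n,1}$ is locally consistent at scale $r_n$.*

(b) *Let $\tilde F_n$ be locally consistent at scale $r_n$. With $\tilde F_n$ in place of $\hat F_{n,1}$, the lower limit of the left side in Theorem 3.1 is at least $-I_*(s)/\{6f_1(s)\}$.*

(c) *Let $\tilde F_n$ be locally consistent at scale $(\log n/n)^{1/3}$. With $\tilde F_n$ in place of $\hat F_{n,1}$, the left side in Theorem 3.2 is at least $1-o_p(1)$.*

**Remark 3.2.** This is efficiency in the sense of Bahadur (1960). Every estimator that attains the rate $n^{1/3}$ uniformly over interior points and over bounded densities is locally consistent. Smoothing can be faster at a smooth truth, but only by giving up this property.

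## 4. Computation of the information

Let $g_1$ be the density of $C_1$, and define
$$
I_0(s)=\frac{g_1(s)}{F_1(s)\{1-F_1(s)\}},\qquad I_1(s)=\min_{z\in V,\ M(z)=1}|z|^2,\qquad I_2(s)=\frac{|v|^2}{f_1(s)^2}.
$$
Here $I_0$ is the information in $(C_1,\Delta_1)$. The quantity $I_1$ is the information in the full data when the shape constraints are ignored. The quantity $I_2$ is the information when the copula and the other margins are known.

**Theorem 4.1.** *Suppose (C1) and (C2) hold.*

(a) *$I_*$ is continuous and $I_0\le I_1\le I_*\le I_2$. For $d=1$ all four coincide.*

(b) *$I_0(s)<I_1(s)$ unless the event $\{T_1\le s\}$ is independent of $(T_2,\dots,T_d)$. On an interval of positive length, $I_*\equiv I_0$ if and only if this independence holds at every point.*

(c) *Let $d=2$, and let $\varrho(s,t)$ be the correlation of $1(T_1\le s)$ and $1(T_2\le t)$. Then*
$$
\frac{I_1(s)}{I_0(s)}=E\Big\{\frac1{1-\varrho^2(s,C_2)}\,\Big|\,C_1=s\Big\}.
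$$
*If the odds ratio of these two indicators does not depend on $s$, as for a Plackett copula, then $I_*=I_1$.*

**Remark 4.1.** The case $d=1$ of Theorems 3.1 and 3.2 describes the univariate NPMLE. Joint estimation therefore multiplies the tail exponent by $I_*/I_0\ge1$ and divides the local constant of the uniform error by $(I_*/I_0)^{1/3}$. The factor $(1-\varrho^2)^{-1}$ is familiar from seemingly unrelated regressions [Zellner (1962)].

The gain is unbounded. Suppose $F_1(s)=F_2(t_0)$ for some $t_0\in(0,1)$, and let the copula tend to the upper Fréchet bound. The limit of $1-\varrho^2(s,t)$ is $O(|t-t_0|)$, so $I_1(s)\to\infty$ by Fatou's lemma.

## 5. Final remarks

The suggestion of Wu and Zhang (2012) thus holds for the NPMLE itself, in every dimension and without tuning. The comparison proved here concerns tails and uniform error. We do not compare pointwise mean squared errors, and we do not show that the limit law in Theorem 3.1 is unique. The ends of the monitoring period are not covered, and (C1) excludes a common monitoring time.

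The main step of the proof moves the mass of the NPMLE equally far to the left and to the right along the first time axis. The resulting inequality does not see errors that vary slowly along this axis, and it gives a contraction between successive scales. The iteration is of Campanato type [Giaquinta (1983)], and its use on a random problem follows the large-scale regularity theory of Armstrong and Smart (2016). We also borrow hole filling from Widman (1971), the compactness argument for increments from Deheuvels and Mason (1992), and a mixture argument from Dümbgen and Spokoiny (2001).

## 6. Proofs of the theorems

Throughout, $n$ is large and $K$ is a constant whose value may change. It may depend on the model, on $s$, on the sequence $r_n$ and on the number $\Lambda$ below. We write $a\lessapprox a'$ for $a\le(\log n)^Ka'$. Put
$$
\theta=\hat p-p,\qquad\tilde p=\max(\hat p,p_*^2/8),\qquad\beta_n=\mathbb P_n(1/\hat p-1/\tilde p).
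$$
Let $\|\cdot\|_2$ be the $L_2$ norm for Lebesgue measure in $c$ and counting measure in $\delta$. For $z\in\mathbb H$ let $E_z(y)=\langle z,k_y\rangle$, so that $\int E_z\,d\nu=\langle z,\nu\rangle$.

We use Talagrand's inequality in the following form [Bousquet (2002)]. For a pointwise separable class of functions bounded by $B$, with variances at most $\sigma^2$, with probability at least $1-e^{-x}$,
$$
\sup|(\mathbb P_n-P)\varphi|\le K\big\{E\sup|(\mathbb P_n-P)\varphi|+\sigma\sqrt{x/n}+Bx/n\big\}.\tag{6.1}
$$

### 6.1. Localization

Fix $s_n\to s$ and a moderate scale $r=r_n$. Put $b=nr^3$ and $R=r^{-3/5}$. In Sections 6.1 and 6.2, the inner product and $v$ are those of the point $s_n$. Define
$$
e(u)=\frac{\theta(s_n+ru,\cdot)}r,\qquad m(du,dy)=\frac{\hat\mu_n(s_n+r\,du,dy)}r,\qquad U(u,y)=\frac{D(s_n+ru,y)}{r^2},
$$
and let $v^u=v_{s_n+ru}$. Then $M(e(u))=r^{-1}(\hat F_{n,1}-F_1)(s_n+ru)$. By (2.1) and (2.2),
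$$
U\ge0,\qquad U=0\ \ m\text{-a.e.},\qquad de(u)=m(du,\cdot)-v^u\,du .
$$
Define $W$ and $W^0$ by
$$
U(u,y)=U(0,y)+W(u,y)-\int_0^u\langle e(\sigma),k_y\rangle\,d\sigma,\tag{6.2}
$$
$$
W^0(u,y)=r^{-2}(\mathbb P_n-P)\big[\{1(C_1<s_n+ru)-1(C_1<s_n)\}k_y/p\big].
$$

Given $\Lambda>0$, let $\Omega_n$ be the event on which the following three statements hold.

- Lemma A.1 holds for the finitely many functions $\Phi$ used in this paper.
- $|W^0(u,y)|\le K\rho^{3/5}$ whenever $|u|\le\rho$ and $1\le\rho\le R$.
- For each integer $j\le b^{1/3}$, $|W^0(u,y)-W^0(u',y')|\le K/j$ whenever $|u|,|u'|\le j$ and $|u-u'|+|y-y'|\le j^{-3}$.

For a suitable $K$, we have $P(\Omega_n^c)\le e^{-\Lambda b}$. Indeed, the functions that define $W^0$ form a VC-type class. Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the expected supremum over such a class by $Kn^{-1/2}$ times the $L_2$ norm of its envelope, so $E\sup_{|u|\le\rho,\,y}|W^0|\le K\sqrt{\rho/b}$. For the second statement, apply (6.1) at dyadic $\rho$ with $x=K\Lambda b\rho^{1/5}$. For the third, apply it with $x=K\Lambda b$, noting that the increments have variance at most $K/(j^2b)$.

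The arguments up to the end of Section 6.3 are deterministic on $\Omega_n$. Set
$$
N(\rho)=\rho^{3/5}+r^{11/80}\rho^{9/10}.
$$
For $1\le\rho\le R$ we have $r^2\rho^4\le r^{1/5}\rho\le r^{1/400}N(\rho)$ and $N(\rho)\le2\rho^2$.

**Lemma 6.1.** *On $\Omega_n$, $\sup_{|u|\le\rho,\,y}|W(u,y)|\le KN(\rho)$ for $1\le\rho\le R$, and $W-W^0\to0$ uniformly on compact sets.*

*Proof.* Since $\hat p$ is monotone in $c_1$, we have $|\theta(\sigma,\cdot)|\le Kh+Kh^{-1/2}\|\theta\|_2$ for small $h$ and $\sigma$ near $s$. Taking $h=r^{2/3}$ and using Lemma A.2(a) gives $|\theta(\sigma,\cdot)|\lessapprox r^{2/3}$.

Let $Q$ be the slab between $s_n$ and $s_n+ru$, where $|u|\le\rho$. Put $\varphi=1_Qk_y(1/\tilde p-1/p)$. Because $P(1_Qk_y/p)=0$,
$$
\mathbb P_n(1_Qk_y/\hat p)=(\mathbb P_n-P)(1_Qk_y/p)+P\varphi+(\mathbb P_n-P)\varphi+O(\beta_n).
$$
We bound the remainders in turn.

- Since $\|\varphi\|_2\lessapprox(r\rho)^{1/2}r^{2/3}$, Lemma A.1 gives $|(\mathbb P_n-P)\varphi|\lessapprox r^{7/3}\rho^{1/2}$.
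- In $P\varphi$, use $p(1/\tilde p-1/p)=-\theta/p+O(\theta^2)$. The quadratic term contributes $\lessapprox r^{7/3}\rho$.
- Replacing $g/p$ in the linear term by its value at $c_1=s_n$ costs at most $K(r\rho)^{3/2}\|\theta\|_2\lessapprox r^{5/2}\rho^{3/2}$.
- By Lemma A.2(b), $\beta_n=o(r^2)$.

Now (2.2) gives $|W-W^0|\le o(1)+(\log n)^Kr^{1/5}\rho$, and both claims follow. ∎

### 6.2. A multiscale inequality

Fix a smooth function $w$ with $0\le w\le1$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. Let $w_\rho=w(\cdot/\rho)$ and $\phi_\rho=w_\rho/\int w_\rho$. Let $\bar e_\rho$ be the mean of $e$ over $[-\rho,\rho]$, and define
$$
H(\rho)=\frac1\rho\int_{-\rho}^\rho|e-\bar e_\rho|^2du,\qquad S(\rho)=\frac1{\rho^2}\int_{-\rho}^\rho\int_YU(u,y)\,m([-\rho,\rho],dy)\,du .
$$
Put $X=H+S$ and $Z=X+N$. Write $\nabla_he=e(\cdot+h)-e$ and $\square_h=\nabla_h+\nabla_{-h}$.

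**Lemma 6.2.** *On $\Omega_n$, for $1\le\rho\le r^{-11/20}$,*
$$
Z(\rho)\le K\rho^{13/20},\qquad\int w_\rho\,dm\le K\rho,\qquad\Big|\int\phi_\rho M(e)\,du\Big|\le K\rho^{-1/80}+o(1).
$$

*Proof.* **Step 1: averages of the error.** Let $1\le\rho\le R$, and write $Z=Z(\rho)$ and $N=N(\rho)$. Put $\nu=\int\phi_\rho(u)\,m(du,\cdot)$. Integration by parts and $|v^u-v|\le Kr|u|$ give
$$
|\nu-v|\le K\sqrt{H(\rho)}/\rho+Kr\rho\le K\sqrt Z/\rho,\qquad\nu(Y)\le K(1+\sqrt Z/\rho).\tag{6.3}
$$
Let $\chi$ be supported in $[-\rho,\rho]$ with $|\chi'|\le\rho^{-2}$, and put $z=\int\chi e\,du$. By (6.2), $E_z=\int\chi'(U-W)\,du$, so
$$
|E_z(y)|\le\rho^{-2}\int_{-\rho}^\rho U(u,y)\,du+KN/\rho .\tag{6.4}
$$
Since $\nu\le K\rho^{-1}m([-\rho,\rho],\cdot)$ and $N\le2\rho^2$, it follows that $\int|E_z|\,d\nu\le KZ/\rho$.

Suppose now that $\int\chi=0$. Then $|z|\le K\sqrt Z$, and hence $\sup|E_z|\le K\sqrt Z$. We replace $\nu$ by $v$ using (6.3), together with Lemma A.3(b) for the second bound below. This gives
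$$
|\langle z,v\rangle|\le KZ/\rho,\qquad\int E_z^2\,dv\le KZ^{3/2}/\rho .\tag{6.5}
$$

**Step 2: moving the mass by $\pm h$.** Let $0<h\le\rho/4$. Since $U=0$ $m$-a.e.,
$$
\Gamma_h:=\int w_\rho\,\square_hU\,dm=\int w_\rho(u)\{U(u+h,y)+U(u-h,y)\}\,m(du,dy)\ge0 .
$$
By (6.2), $\square_hU=\square_hW-\langle G,k_y\rangle$, where
$$
G(u)=\int_0^h\{e(u+\sigma)-e(u-\sigma)\}\,d\sigma,\qquad G'=\square_he .
$$
Put $e^\circ=e-\bar e_\rho$. Substituting $m(du,\cdot)=v^udu+de$ and integrating by parts,
$$
\Gamma_h=\int w_\rho\square_hW\,dm+\int w_\rho\langle\square_he,e^\circ\rangle\,du+\int w_\rho'\langle G,e^\circ\rangle\,du-\int w_\rho\langle G,v^u\rangle\,du .
$$
The second and third terms on the right equal, respectively,
$$
-\frac12\sum_\pm\int w_\rho|\nabla_{\pm h}e|^2du+\frac12\int(\square_hw_\rho)|e^\circ|^2du,
$$
$$
\int_0^h\!\!\int\{w_\rho'(u)-w_\rho'(u+\sigma)\}\langle e^\circ(u+\sigma),e^\circ(u)\rangle\,du\,d\sigma .
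$$
The two integrals that involve $e^\circ$ are at most $Kh^2H(\rho)/\rho$ in absolute value.

In the fourth term, write $v^u=v+(v^u-v)$. The part with $v$ is $\langle\int\chi e,v\rangle$, where
$$
\chi(u)=\int_0^h\{w_\rho(u-\sigma)-w_\rho(u+\sigma)\}\,d\sigma .
$$
Here $\int\chi=0$ and $|\chi'|\le Kh^2\rho^{-2}$, so this part is $O(h^2Z/\rho)$ by (6.5). The function $w_\rho(u)(v^u-v)$ has Lipschitz constant $Kr$. Moving the differences in $G$ onto it bounds the other part by $Kh^2r\rho\sqrt{H(\rho)}\le Kh^2Z/\rho$. Therefore
$$
\Gamma_h+\frac12\sum_\pm\int w_\rho|\nabla_{\pm h}e|^2du\le\int w_\rho\,\square_hW\,dm+Kh^2Z(\rho)/\rho .\tag{6.6}
$$

**Step 3: contraction.** Let $A\ge8$, and integrate (6.6) over $0<h<2\rho/A$. The left side is at least $(\rho/A)^2X(\rho/A)$. By Lemma 6.1 and (6.3), the term with $W$ is at most $KN(\rho+\sqrt Z)$ for each $h$. Also
$$
AN\sqrt Z/\rho\le KA\sqrt{NZ}\le Z/A+KA^3N .
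$$
Hence, with $K$ independent of $A$,
$$
X(\rho/A)\le\frac KA X(\rho)+KA^3N(\rho).\tag{6.7}
$$

**Step 4: the top scale.** Lemma A.2(a) gives $H(R)\le K\|\theta\|_2^2/(r^3R)\lessapprox1/(rR)$.

To bound $S(R)$, let $\ell=rR$. Choose $s_-\in(s_n-2\ell,s_n-\ell)$ and $s_+\in(s_n+\ell,s_n+2\ell)$ with $\ell|\theta(s_\pm,\cdot)|^2\le K\|\theta\|_2^2$. Obtain $\mu$ from $\hat\mu_n$ by spreading its mass in $(s_-,s_+]\times Y$ uniformly over $(s_-,s_+]$ in the first coordinate. Then $q_\mu$ interpolates $\hat p$ linearly between $s_-$ and $s_+$, and equals $\hat p$ elsewhere. Thus
$$
\|q_\mu-p\|_2^2\le K(\|\theta\|_2^2+\ell^5)\lessapprox r^2 .
$$
By Lemma A.2(a), $r^3R\,S(R)/4\le\int D\,d\mu\lessapprox r^2$. Since $1/(rR)=r^{1/5}R$, we conclude that $X(R)\le N(R)$.

Now $N(\rho)\le A^{9/10}N(\rho/A)$. Fix $A$ so that $KA^{-1/10}\le1/2$ in (6.7). Induction gives $X\le KN$ at the points $RA^{-j}\ge1$. The bound extends to all of $[1,R]$ because $\rho^2X(\rho)$ is nondecreasing. For $\rho\le r^{-11/20}$ we have $N(\rho)\le2\rho^{13/20}$. This proves the first claim, and the second follows from (6.3).

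**Step 5: the margin.** Apply Lemma A.3(a) in dimension $d-1$, with weight $g\sum_{\delta_1}1/p$ at $c_1=s_n$ and with $\omega=1$. It gives a signed measure $a$ on $Y$ with $|a|\le Kv$ as measures and $M=\langle a,\cdot\rangle$ on $V$.

The functional $M-\langle a,\cdot\rangle$ has a smooth kernel and vanishes on the increments of $\theta$ in $c_1$. Its value at $\theta(c_1,\cdot)$ therefore equals its average over $c_1\in(0,1)$. This average is $\lessapprox n^{-1/2}$ by Lemma A.2(c). Hence $M(e(u))=\langle a,e(u)\rangle+o(1)$, uniformly in $u$.

Apply (6.5) with $\chi$ proportional to $\phi_{\rho/2}-\phi_\rho$. Since $|\langle a,z\rangle|\le K\int|E_z|\,dv$, we obtain
$$
\Big|\int(\phi_{\rho/2}-\phi_\rho)\langle a,e\rangle\,du\Big|\le K\rho^{-1/80}.
$$
For $\rho\asymp r^{-11/20}$, integrate (6.4) against $v$, with $\chi$ proportional to $\phi_\rho$. Since $\iint_{|u|\le\rho}U\,dv\,du\le Kr^{-3}\int D\,d\mu_0\lessapprox r^{-1}$, this gives $\int\phi_\rho\langle a,e\rangle\,du=o(1)$. Summing over dyadic scales proves the third claim. ∎

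### 6.3. The limit of the local problem

We now attach the index $n$ to the local objects. The inner product and $v$ refer to the limit point $s$.

**Lemma 6.3.** *Take outcomes in $\Omega_n$ along a subsequence. Suppose that $W_n^0(u,y)\to\int_0^u\langle\eta,k_y\rangle\,d\sigma$ uniformly on compact sets, where $\eta\in L_2(\mathbb R;V)$. Then there is $e\in\mathcal C_s$ such that*
$$
(\eta-e,\Psi-e)\le0\qquad\text{for all }\Psi\in\mathcal C_s,\tag{6.8}
$$
*and, along a further subsequence, all limit points of $M(e_n(0))$ lie in $[M(e(0-)),M(e(0+))]$.*

*Proof.* By Lemma 6.2 we may assume that $m_n\to m$ vaguely. The map $y\mapsto k_y$ is continuous into $V$. Hence $e_n-\int\phi_1e_n$ converges in $V$, almost everywhere and locally boundedly, to a function $\tilde e$ with $d\tilde e=m(du,\cdot)-v\,du$. This function inherits the bound $H(\rho)\le K\rho^{13/20}$.

Let $W$ be the limit of $W_n$. Define $G_\eta$ from $\eta$ as $G$ was defined from $e$, so that $\|G_\eta\|\le2h\|\eta\|$. Then
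$$
\begin{aligned}
\int w_\rho\square_hW\,dm&=\int w_\rho\langle G_\eta,v\,du+d\tilde e\rangle\\
&=\frac12\sum_\pm\int w_\rho\langle\nabla_{\pm h}\eta,\nabla_{\pm h}\tilde e\rangle\,du+O\big((1+h^2)\rho^{-7/40}\big).
\end{aligned}
$$
Indeed, the part with $v$ is $\langle\int\chi\eta,v\rangle=O(h^2\rho^{-1/2})$, with $\chi$ as in Step 2. In the other part, subtract from $\tilde e$ its mean over $[-\rho,\rho]$, then integrate and sum by parts. Each term containing a derivative or difference of $w_\rho$ is at most $Kh\|\eta\|\rho^{-1}\{\rho H(\rho)\}^{1/2}$.

Consequently, (6.6) yields
$$
\limsup_n\Gamma_{n,h}\le\frac12\sum_\pm\int w_\rho\langle\nabla_{\pm h}(\eta-\tilde e),\nabla_{\pm h}\tilde e\rangle\,du+O\big((1+h^2)\rho^{-7/40}\big).\tag{6.9}
$$
The left side is nonnegative. Letting $\rho\to\infty$ gives $\|\nabla_h\tilde e\|\le\|\nabla_h\eta\|\le2\|\eta\|$ for every $h$. Averaging over $h$ shows that the $L_2[-L,L]$ distance from $\tilde e$ to its mean on $[-L,L]$ is at most $2\|\eta\|$. Taking a weak limit of these means, we find that $\tilde e=e+\text{constant}$ with $e\in\mathcal C_s$.

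For $L>B$, put $\nu_{n,L}=(2L)^{-1}m_n((B-L,L-B],\cdot)$. If $\rho\ge4L$, then
$$
\frac1{2L}\int_0^L\Gamma_{n,h}\,dh\ge\int_{-B}^B\int U_n\,d\nu_{n,L}\,du .
$$
Integrate (6.9) over $h\in(0,L)$, and let $\rho\to\infty$ and then $L\to\infty$. Since $(\nabla_h(\eta-e),\nabla_he)\to2(\eta-e,e)$ as $h\to\infty$, we obtain
$$
\limsup_{L\to\infty}\limsup_n\int_{-B}^B\int U_n\,d\nu_{n,L}\,du\le(\eta-e,e).\tag{6.10}
$$

Let $\Psi=\psi v\in\mathcal C_s^0$ be supported in $[-B,B]$, with $\int\psi(u,y)\,du=0$ for all $y$. Since $-\partial_u\psi\le1$ and $U_n\ge0$,
$$
\int_{-B}^BU_n\,du\ge-\int\partial_u\psi\,U_n\,du .
$$
By (6.2), the right side converges uniformly in $y$ to the continuous function $\int\psi(u,y)\langle\eta-e,k_y\rangle\,du$. The constant $\int\phi_1e_n$ drops out because $\psi$ has mean zero.

Let $L\to\infty$ along values at which $m$ does not charge $\{\pm(L-B)\}\times Y$ and $e(\pm(L-B))\to0$. Then $\lim_n\nu_{n,L}$ tends to $v$ in $V$, and hence weakly. Thus (6.10) gives $(\eta-e,\Psi)\le(\eta-e,e)$. Lemma A.4 extends this to all $\Psi\in\mathcal C_s$, which proves (6.8).

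Finally, $\int\phi_1M(e_n)$ is bounded by Lemma 6.2. Along a subsequence, $M(e_n)$ therefore converges almost everywhere and locally boundedly to $M(e)$ plus a constant. Letting $\rho\to\infty$ in the third bound of Lemma 6.2 shows that the constant is zero. The last assertion follows from the monotonicity of $\hat F_{n,1}$. ∎

### 6.4. Proofs of the main results

**Proof of Theorem 3.3.** Under (3.2), $q_{\mu_n}=p+r\Psi((c_1-s_n)/r)$. The first margin at $s_n$ is $F_1(s_n)+rM(\Psi(0))$. Let $P_n'$ denote the law of the sample under $\mu_n$, and $L_n$ its likelihood ratio against $\mu_0$. Expanding the logarithm and computing means and variances gives
$$
EL_n^2\le e^{b(\|\Psi\|^2+o(1))},\qquad b^{-1}\log L_n\to\|\Psi\|^2/2\quad\text{in }P_n'\text{-probability}.\tag{6.11}
$$

(a) Take $\Lambda>\|\Psi\|^2$. By the Cauchy–Schwarz inequality, $P_n'(\Omega_n)\to1$. Under $P_n'$, the variable $W^0_n(u,y)$ has mean $\int_0^u\langle\Psi,k_y\rangle\,d\sigma+o(1)$ and variance $O(1/b)$.

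Using the equicontinuity on $\Omega_n$, we can choose subevents of $P_n'$-probability tending to one on which Lemma 6.3 applies with $\eta=\Psi$. Then (6.8) gives $e=\Psi$, which is continuous. Hence $M(e_n(0))\to M(\Psi(0))$, and this is local consistency.

(b) By Lemma A.4, choose $\Psi\in\mathcal C_s^0$ with $M(\Psi(0))>1$ and $\|\Psi\|^2<I_*(s)/\{3f_1(s)\}+\epsilon$. The event $\{\tilde F_n(s_n)-F_1(s_n)>r\}$ has $P_n'$-probability tending to one. By (6.11), its probability under $\mu_0$ is at least $\exp\{-b(\|\Psi\|^2/2+o(1))\}$. Let $\epsilon\to0$.

(c) Here $b=\log n$. Fix $s$ in the interior of $J$, and fix $0<x<\{2f_1(s)/I_*(s)\}^{1/3}$. By Lemma A.4 there is $\Psi\in\mathcal C_s^0$ with $M(\Psi(0))>x$ and $\|\Psi\|^2<2/3$.

Place this perturbation, one location at a time, at $j_n=\lfloor1/(r\log n)\rfloor$ points $s_{n,j}$ within $K/\log n$ of $s$, so that the supports are disjoint. Let $P'_{n,j}$ and $L_{n,j}$ be the corresponding laws and likelihood ratios. Given all the monitoring times, the $L_{n,j}$ are independent with mean one. Truncating them at $n^\gamma$, where $\|\Psi\|^2/2<\gamma<1/3$, and using (6.11), we get
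$$
E\Big|\frac1{j_n}\sum_jL_{n,j}-1\Big|\le2\max_jP'_{n,j}(L_{n,j}>n^\gamma)+(n^\gamma/j_n)^{1/2}\to0 .
$$
Let $A_j=\{\tilde F_n(s_{n,j})-F_1(s_{n,j})>rx\}$. Local consistency gives $\min_jP'_{n,j}(A_j)\to1$. Hence $P(\bigcup_jA_j)\to1$, and (c) follows from the continuity of $I_*$. ∎

**Proof of Theorem 3.1.** The lower bound follows from Theorem 3.3(a) and (b). For the upper bound, fix $x>0$ with $x^2<I_*(s)/\{3f_1(s)\}$, and take $\Lambda>x^2/2$.

Let $\xi_1,\xi_2,\dots$ enumerate the rational linear combinations of the functions $\{1(\cdot<u)-1(\cdot<0)\}k_y$ with $u$ and $y$ rational. Their span is dense in $L_2(\mathbb R;V)$. Define $W_n^0(\xi_i)$ by linearity. It has variance $(\|\xi_i\|^2+o(1))/b$ and summands of size $O(r/b)$. Bernstein's inequality gives
$$
P\big(|W_n^0(\xi_i)|>x\|\xi_i\|\big)\le e^{-b(x^2/2-o(1))}.
$$
Let $\Omega_n'$ be the part of $\Omega_n$ on which $|W_n^0(\xi_i)|\le x\|\xi_i\|$ for all $i\le i_n$. If $i_n\to\infty$ slowly enough, its complement still has probability at most $e^{-b(x^2/2-o(1))}$.

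Take any outcomes in $\Omega_n'$ along any subsequence. By the Arzelà–Ascoli and Riesz theorems, a further subsequence satisfies the hypothesis of Lemma 6.3 with $\|\eta\|\le x$. Putting $\Psi=0$ in (6.8) gives $\|e\|\le x$. Then (3.1) gives
$$
|M(e(0\pm))|^3\le3f_1(s)x^2/I_*(s)<1 .
$$
Hence $|M(e_n(0))|\le1$ on $\Omega_n'$ for all large $n$. Letting $x^2$ increase to $I_*(s)/\{3f_1(s)\}$ proves the upper bound.

Tightness follows because $n^{1/3}r_n$ may tend to infinity arbitrarily slowly. For the tail of $\zeta$, take continuity points $x_j\to\infty$ of the law of $|\zeta|$. Choose $n_j$ in the convergent subsequence so that $x_j^3\le\log n_j$ and the two tail probabilities at $x_j$ differ by at most $e^{-x_j^4}$. Then apply the first assertion with $r_{n_j}=x_jn_j^{-1/3}$. ∎

**Proof of Theorem 3.2.** The lower bound follows from Theorem 3.3(a) and (c). For the upper bound, apply Theorem 3.1 with
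$$
r_n=(1+\epsilon)\{2f_1(s_n)\log n/(nI_*(s_n))\}^{1/3}.
$$
The probability of an error larger than $r_n$ is $n^{-(1+\epsilon)^3/3+o(1)}$. Since the sequence $s_n$ is arbitrary, this holds uniformly over $J$. Take a union bound over a grid in $J$ of mesh of order $n^{-1/3}$. Monotonicity of $\hat F_{n,1}$ and continuity of $f_1/I_*$ extend the bound from the grid to $J$. ∎

**Proof of Theorem 4.1.** (a) Let $z\in V$ with $M(z)=1$. For almost every $t$, $z$ sums to $1$ over $\{\delta_1=1\}$ and to $-1$ over $\{\delta_1=0\}$. The Cauchy–Schwarz inequality gives
$$
\sum_\delta z^2/p\ge1/F_1(s)+1/\{1-F_1(s)\},
$$
so $I_1\ge I_0$.

If $e\in\mathcal C_s$ and $M(e(0))=1$, then $M(e(u))\ge1-f_1(s)u$ for $u\ge0$. Hence $\|e\|^2\ge I_1/\{3f_1(s)\}$, that is, $I_*\ge I_1$. The choice $e(u)=1(u\ge0)\{1-f_1(s)u\}_+v/f_1(s)$ gives $I_*\le I_2$. For $d=1$, direct substitution gives $I_2=I_0$.

For $s'$ close to $s''$ we have $v_{s'}\le(1+\epsilon)v_{s''}$, so $\mathcal C_{s'}\subset(1+\epsilon)\mathcal C_{s''}$. The two norms also agree up to a factor $1+\epsilon$. With (3.1), this proves continuity.

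(b) Write $\delta=(\delta_1,\delta')$. Equality in the Cauchy–Schwarz step forces $z=p/F_1$ on $\{\delta_1=1\}$ and $z=-p/(1-F_1)$ on $\{\delta_1=0\}$. Every $z\in V$ changes sign when $\delta_1$ is switched. Therefore
$$
p(s,t,1,\delta')/F_1(s)=p(s,t,0,\delta')/\{1-F_1(s)\},
$$
which is the stated independence. Conversely, if independence holds on an interval, differentiating in $s$ gives $I_2=I_0$ there.

(c) The constraints $z\in V$ and $M(z)=1$ say that, for almost every $t$,
$$
\textstyle\sum_\delta z=0,\qquad\sum_\delta\delta_2z=0,\qquad\sum_\delta\delta_1z=1 .
$$
Under these constraints, $\sum_\delta z^2/p$ is minimized exactly when $z/p$ is affine in $\delta$. The minimum is the first diagonal entry of the inverse covariance matrix of $\Delta$ given $C=(s,t)$, namely $1/\{F_1(1-F_1)(1-\varrho^2)\}$. This proves the formula.

If the odds ratio does not depend on $s$, then $v/p=\partial_s\log p$ is affine in $\delta$. Thus $v/f_1$ is the minimizer, and $I_1=I_2$. ∎

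## Appendix: Technical lemmas

**Lemma A.1.** *Let $\Phi:[0,1]^4\to\mathbb R$ be Lipschitz. With probability at least $1-e^{-(\log n)^2}$ the following holds simultaneously for all $\tau\in[n^{-1/2},1]$, all $\sigma\ge n^{-1/2}$, all boxes $Q$ with a side of length at most $\tau$, and all probability measures $\mu_1,\dots,\mu_4$. If $\varphi=1_Q\Phi(q_{\mu_1},\dots,q_{\mu_4})$ satisfies $\|\varphi\|_2\le\sigma$, then*
$$
|(\mathbb P_n-P)\varphi|\lessapprox n^{-1/2}\tau^{1/4}\sigma^{1/2}+n^{-1}\tau^{1/2}\sigma^{-1}.
$$

*Proof.* The CDFs on $[0,1]^d$ have $L_2$ bracketing entropy at most $K\epsilon^{-1}\{\log(2/\epsilon)\}^{2(d-1)}$. For $d\ge2$ this is due to Gao (2013), quoted as Theorem 6.1 in Gao and Wellner (2013). For $d=1$ it is Theorem 2.7.5 of van der Vaart and Wellner (1996).

Each $q_\mu(\cdot,\delta)$ is a signed sum of marginal CDFs of $\mu$. Cover the cube, in each direction, by $O(1/\tau)$ overlapping slabs of width $2\tau$, so that each $Q$ lies in one of them. Rescale each slab, and bracket the indicators of the boxes. For $\epsilon\le\sqrt\tau$, the class of functions $\varphi$ then has bracketing entropy at most $K\sqrt\tau\,\epsilon^{-1}\{\log(2/\epsilon)\}^{2d}$.

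We may assume $\sigma\le K\sqrt\tau$. The entropy integral $\mathcal J$ up to $\sigma$ is $\lessapprox\tau^{1/4}\sigma^{1/2}$. Lemma 3.4.2 of van der Vaart and Wellner (1996) bounds the expected supremum by $K\{\mathcal J/\sqrt n+\mathcal J^2/(n\sigma^2)\}$. Now apply (6.1) with $x=2(\log n)^2$ at dyadic values of $\tau$ and $\sigma$. ∎

**Lemma A.2.** *On the event of Lemma A.1, the following hold.*

(a) *For every probability measure $\mu$, $\ \|\theta\|_2^2+\int D\,d\mu\lessapprox n^{-2/3}+\|q_\mu-p\|_2^2$.*

(b) *$\beta_n\le n^{-2/3-\gamma}$ for some constant $\gamma>0$.*

(c) *For smooth $\omega$, $\ |\int\sum_\delta\omega\theta\,dc|\lessapprox n^{-1/2}$, uniformly over sets of $\omega$ that are bounded in $C^\infty$.*

*Proof.* For every $q\in[0,2]$,
$$
pq/\tilde p-p-q+\hat p\ge\theta^2/2-K(q-p)^2 .\tag{A.1}
$$
Indeed, if $\tilde p=\hat p$, the left side is $\theta(\hat p-q)/\hat p$. Otherwise it is at least $1$ when $q\ge p/2$, and at least $-2$ in any case. If $q$ is a function with $\sum_\delta q=1$, then $P(q/\tilde p-1)$ is the integral against $g$ of the left side of (A.1), summed over $\delta$.

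(a) Put $\varphi=q_\mu/\tilde p-1$. Then $0\le\int D\,d\mu\le-\mathbb P_n\varphi$ and $|\varphi|\le K(|\theta|+|q_\mu-p|)$. By (A.1) and Lemma A.1,
$$
\int D\,d\mu+\|\theta\|_2^2\lessapprox\|q_\mu-p\|_2^2+n^{-1/2}\big(\|\theta\|_2+\|q_\mu-p\|_2+n^{-1/3}\big)^{1/2}.
$$
Young's inequality gives (a).

(b) Let $n^{-1/(2d)}\le\tau\le n^{-1/(4d)}$. Then $|\theta|\le p_*/2$ on $[\tau,1-\tau]^d$. Otherwise, coordinatewise monotonicity of $\hat p$ would give $|\theta|>p_*/4$ on a cube of side $\tau$, contrary to (a). Let $\mathcal E(\tau)$ be the integral of $\sum_\delta\theta^2$ outside $[\tau,1-\tau]^d$.

Consider a box $Q=\prod_j[a_j,1-a_j']$ with $a_j,a_j'\in[\tau,2\tau]$, and let $\pi$ be the projection onto $Q$. If $c$ and the $a_j,a_j'$ are independent and uniform, then $\pi c$ has density at most $3^d$ on $[\tau,1-\tau]^d$. So we can choose $Q$ such that
$$
\|1_{Q^c}\,\theta\circ\pi\|_2^2\le3^d\{\mathcal E(2\tau)-\mathcal E(\tau)\}.
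$$
For a measure $\mu$, let $\mu^Q$ be its image when each coordinate $x_j\le a_j$ is sent to $0$ and each coordinate $x_j>1-a_j'$ is sent to $1$. Then $q_\mu\circ\pi=q_{\mu^Q}$. By (C2), $\mu_0^Q\le(1+K\tau)\mu_0$. Hence
$$
\mu_0+(1+K\tau)^{-1}(\hat\mu_n^Q-\mu_0^Q)
$$
is a probability measure. Integrate $D\ge0$ against it, and put $q=p+\theta\circ\pi\ge p/2$. This gives
$$
\mathbb P_n(q/\hat p-1)\le K\tau\int D\,d\mu_0\lessapprox\tau n^{-2/3}.
$$
The left side is at least $\mathbb P_n\varphi+p_*\beta_n/2$, where $\varphi=q/\tilde p-1$.

The function $\varphi$ vanishes on $Q$ and satisfies $\|\varphi\|_2\lessapprox n^{-1/3}$. The complement of $Q$ is a union of $2d$ disjoint boxes, each with a side of length at most $2\tau$. So Lemma A.1 gives $|(\mathbb P_n-P)\varphi|\lessapprox\tau^{1/4}n^{-2/3}$. Applying (A.1) on $Q^c$, we obtain
$$
\beta_n+\mathcal E(\tau)\le K\{\mathcal E(2\tau)-\mathcal E(\tau)\}+n^{-2/3-1/(17d)} .
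$$
In particular, $\mathcal E(\tau)\le\frac K{K+1}\mathcal E(2\tau)+n^{-2/3-1/(17d)}$. There are of order $\log n$ dyadic values of $\tau$ in the allowed range. Iterating over them and using (a) gives $\mathcal E(2n^{-1/(2d)})\le n^{-2/3-\gamma'}$ for some $\gamma'>0$. The last display then proves (b).

(c) Put $\mathcal I(x)=\int\sum_\delta q_x\theta\,g/p\,dc$. Expanding $1/\tilde p$ about $1/p$ and using Lemma A.1, (a) and (b) gives $\sup_x|D(x)-\mathcal I(x)|\lessapprox n^{-1/2}$. Since $D\ge0$, part (a) implies $\int|\mathcal I|\,d\lambda^d\lessapprox n^{-1/2}$. By Lemma A.3(a) with weight $g/p$, we have $\int\sum_\delta\omega\theta\,dc=\int\mathcal I\,d\alpha$ for a signed measure $\alpha$ with bounded $\lambda^d$-density. This proves (c). ∎

**Lemma A.3.** (a) *Let $\mathcal V$ be the closed span of the $q_x$ in $L_2([0,1]^d\times\{0,1\}^d)$, where $d\ge0$. Let $\varpi>0$ and $\omega$ be smooth. There is a signed measure $\alpha$, with bounded $\lambda^d$-density and with $q_\alpha$ smooth, such that*
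$$
\int\sum_\delta\varpi q_\alpha z\,dc=\int\sum_\delta\omega z\,dc\qquad\text{for all }z\in\mathcal V .
$$
*The bounds depend only on $\min\varpi$ and on bounds for $\varpi$, $\omega$ and their derivatives.*

(b) *For $z\in\mathbb H$ and any signed measure $\nu$ on $Y$, $\ |\int E_z^2\,d\nu|\le K|z|^2|\nu|$, where $|\nu|$ is the norm in $\mathbb H$.*

*Proof.* (a) In dimension one, $q_x=(1-\delta)+(2\delta-1)1(x\le c)$. A function $u_0(1-\delta)+u(c)(2\delta-1)$ with $u$ smooth equals $q_\alpha$, where $\alpha$ has density $u'$ on $(0,1)$, mass $u(0)$ at $0$ and mass $u_0-u(1)$ at $1$.

Taking tensor products, $\mathcal V$ consists of the sums $\sum_Au_A(c_A)\chi_A(\delta)$ over $A\subset\{1,\dots,d\}$. Here $u_A\in L_2$ and
$$
\chi_A=\prod_{j\in A}(2\delta_j-1)\prod_{j\notin A}(1-\delta_j).
$$
Moreover, every smooth element of $\mathcal V$ is $q_\alpha$ for some $\alpha$ with bounded density. It therefore suffices to show that the Riesz representer $q\in\mathcal V$ is smooth.

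Fix $j$ and write $q=q'+q''$, where $q'$ collects the terms with $j\in A$. Then $q''$ does not depend on $c_j$. Let $\mathcal V'$ be the closed space of sums over $A\ni j$ whose coefficients do not depend on $c_j$. Test the equation with products of a function of $c_j$ and an element of $\mathcal V'$. This shows that, for almost every $c_j$, the section $q'(c_j,\cdot)$ solves a coercive linear equation in $\mathcal V'$. Its operator and its right side are smooth in $c_j$.

Hence $\partial_j^iq\in L_2$ for all $i$ and $j$. On a cube the pure derivatives control the mixed ones, as is seen by higher-order reflection and the Fourier transform. So $q$ is smooth.

(b) In dimension one, the map $(z_0,z_1)\mapsto\int_0^yz_0+\int_y^1z_1$ is bounded from $L_2^2$ onto $H^1[0,1]$. Therefore $z\mapsto E_z$ is bounded from $\mathbb H$ onto $H^1[0,1]^{\otimes(d-1)}$ and has a bounded right inverse. This tensor power is a Banach algebra, by Leibniz's rule and the one-dimensional Sobolev inequality in each variable. So $E_z^2=E_{z'}$ with $|z'|\le K|z|^2$, and $\int E_z^2\,d\nu=\langle z',\nu\rangle$. ∎

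**Lemma A.4.** *The elements of $\mathcal C_s^0$ with $\int\psi(u,\cdot)\,du\equiv0$ are dense in $\mathcal C_s$. For all $x,\epsilon>0$ there is $\Psi\in\mathcal C_s^0$ with $M(\Psi(0))>x$ and $\|\Psi\|^2<x^3I_*(s)/\{3f_1(s)\}+\epsilon$.*

*Proof.* Let $e\in\mathcal C_s$. After mollifying in $u$, we may assume that $e$ is smooth and bounded, with $e'+v\ge0$.

For $\tau$ the reciprocal of an integer, define a Markov kernel $\mathcal M$ on $Y$ coordinate by coordinate. Round the coordinate at random, without bias, to an adjacent multiple of $\tau$. Unless the result is $0$ or $1$, add a uniform variable on $[-\tau/2,\tau/2]$. In dimension one this replaces a CDF by the piecewise linear interpolant of its cell averages.

Hence $\mathcal M$ defines a finite rank operator on $V$ that tends strongly to the identity as $\tau\to0$. Its range consists of measures with bounded $v$-density. By (C2), $\mathcal Mv\le(1+o(1))v$.

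For $\kappa<1$ close to $1$ and then $\tau$ small, $\kappa\mathcal Me=\psi v$ is close to $e$ and $\partial_u\psi\ge-\kappa'$ for some $\kappa'<1$. Here $\psi$ is a finite sum of products of a smooth bounded function of $u$ in $L_2$ and a bounded function of $y$. We make three further changes.

1. Replace each function $h(y)$ in this sum by $\sum_i\chi_i(y)\int\chi_ih\,dv/\int\chi_i\,dv$, where $\{\chi_i\}$ is a fine continuous partition of unity. This makes $\psi$ continuous and preserves the lower bound on $\partial_u\psi$.
2. Multiply by $w_\rho(u)$, with $\rho$ large. This changes $\partial_u\psi$ by $O(1/\rho)$ beyond multiplying it by $w_\rho$.
3. Subtract $\phi_{\rho'}(u)\int\psi(\sigma,y)\,d\sigma$, with $\rho'$ larger still.

Each change is arbitrarily small in norm, and $\partial_u\psi>-1$ is preserved. This proves density.

For the last claim, use (3.1) to choose $e$ with $M(e(0))>x$ and $\|e\|^2<x^3I_*(s)/\{3f_1(s)\}+\epsilon$. On an interval to the right of $0$, $M(e(u))$ stays above a level larger than $x$. A close enough approximation $\Psi$ therefore has $M(\Psi(u))>x$ at some point, and we translate that point to $0$. ∎

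## References

Armstrong, S. N. and Smart, C. K. (2016). Quantitative stochastic homogenization of convex integral functionals. *Ann. Sci. Éc. Norm. Supér.* **49** 423–481.

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā* **22** 229–252.

Betensky, R. A. and Finkelstein, D. M. (1999). A non-parametric maximum likelihood estimator for bivariate interval censored data. *Stat. Med.* **18** 3089–3100.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Durot, C., Kulikov, V. N. and Lopuhaä, H. P. (2012). The limit distribution of the $L_\infty$-error of Grenander-type estimators. *Ann. Statist.* **40** 1578–1608.

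Gao, Fuchang (2013). Bracketing entropy of high dimensional distributions. In *High Dimensional Probability VI*. Birkhäuser, Basel.

Gao, Fuchang and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Stat.* **7** 364–380.

Gao, Fuqing, Xiong, J. and Zhao, X. (2018). Moderate deviations and nonparametric inference for monotone functions. *Ann. Statist.* **46** 1225–1254.

Giaquinta, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton Univ. Press.

Groeneboom, P. (2013). The bivariate current status model. *Electron. J. Stat.* **7**; arXiv:1209.0542.

Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008a). Current status data with competing risks: Consistency and rates of convergence of the MLE. *Ann. Statist.* **36** 1031–1063.

Groeneboom, P., Maathuis, M. H. and Wellner, J. A. (2008b). Current status data with competing risks: Limiting distribution of the MLE. *Ann. Statist.* **36** 1064–1089.

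Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation*. Birkhäuser, Basel.

Maathuis, M. H. (2005). Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data. *J. Comput. Graph. Statist.* **14** 352–362.

Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.

Song, S. (2001). Estimation with bivariate interval-censored data. Ph.D. thesis, Univ. Washington.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** 299–308.

Wu, Y. and Zhang, Y. (2012). Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data. *Ann. Statist.* **40** 1609–1636.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Amer. Statist. Assoc.* **57** 348–368.
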